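# A $T^{-4/3}$ Lower Bound for Safeguarded Acceleration in Low-Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal algorithms for low-rank matrix learning are often run with momentum. The FaNCL-acc algorithm of Yao, Kwok, Wang and Liu discards a momentum step that fails a descent test, but lets the momentum coefficient keep growing. Its smallest squared proximal step in $T$ iterations is known to be $O(1/T)$. In this paper, we show that this rate cannot be improved beyond $T^{-4/3}$, even on convex problems, where other methods attain $T^{-2}$. For every $T$, we construct a smooth, strongly convex loss on which the squared step (relative to the initial gap) and the objective gap (relative to the squared initial distance) are both $\Omega(T^{-4/3})$. Thus, $\Omega(\kappa^{3/4})$ iterations can be needed at condition number $\kappa$. The result covers the nuclear norm, the standard nonconvex regularizers, and every test margin up to the inverse stepsize. The iterates have rank at most one, and all proximal steps are exact. The loss depends on $T$ and is not a matrix completion loss. The same bounds hold for two other common safeguards when the momentum coefficient is not reset.

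## 1 Introduction

Many learning problems, including matrix completion [2] and robust principal component analysis [3], ask for a low-rank matrix that fits the data. They are commonly solved by applying the proximal algorithm to a loss plus a spectral regularizer. On convex problems, momentum improves the rate of the objective gap from $O(1/T)$ to $O(1/T^2)$ [4].

However, momentum can increase the objective, and so a safeguard is added when the regularizer is nonconvex. The nmAPG algorithm [5] maintains an auxiliary sequence, and retains the $O(1/T^2)$ rate on convex problems. Yao et al. [1] use a simpler design, which preserves the "sparse plus low-rank" structure of the iterates. Their FaNCL-acc algorithm extrapolates along the last step, tests the result, and takes a plain proximal step if the test fails. The momentum coefficient tends to one whatever the outcome. The niAPG [6] and APGnc [7] algorithms follow the same pattern with a different test.

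The guarantee in [1] is an $O(1/T)$ bound on the smallest squared proximal step, which is the same as without momentum. Since FaNCL-acc is much faster in experiments, one may hope to prove an accelerated rate, at least for convex problems. There, the squared step can be made $O(1/T^2)$ by another choice of momentum [8].

The closest earlier work is on adaptive restart, introduced by O'Donoghue and Candès [9], in which a failed test also resets the momentum coefficient. Moursi et al. [11] proved an $O(1/T^2)$ rate for a variant of it in one dimension. Hinder and Lubin [12] gave an example on which it performs poorly. Giselsson and Boyd [10] studied restarts without a reset, and obtained an $O(1/T^2)$ bound whose constant involves the iterates at the restart times. Recently, Ma and Zhang [13] ruled out the $O(1/T^2)$ rate for the heavy-ball method with predetermined schedules, which is a different iteration. For the safeguards in [1], [6], [7], we know of no published convex lower bound beyond the general $\Omega(1/T^2)$ [14].

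In this paper, we prove a lower bound of order $T^{-4/3}$. In summary, for general smooth, strongly convex losses and a test margin of at most the inverse stepsize:

1. FaNCL-acc can be slower than the accelerated rate by a factor of order $T^{2/3}$, in both the squared step and the objective gap (Table 1).
2. It can need $\Omega(\kappa^{3/4})$ iterations, instead of $O(\kappa^{1/2})$, to reduce the gap by a constant factor.
3. The same holds for the tests of niAPG and APGnc, and for the gradient test of [9] used without a reset.

**Table 1.** Worst-case rates on convex problems.

| method | squared step | objective gap |
|---|---|---|
| FISTA [4], nmAPG [5] | | $O(T^{-2})$ |
| FISTA-G [8] | $O(T^{-2})$ | |
| FaNCL-acc, upper bound [1] | $O(T^{-1})$ | |
| FaNCL-acc, this paper | $\Omega(T^{-4/3})$ | $\Omega(T^{-4/3})$ |

We first plan a trajectory and then fit a convex function to it. This approach comes from convex interpolation [15]. Goujaud et al. [16] used it, as well as squared distances to convex hulls, to construct cycles of the heavy-ball method. Our trajectory repeatedly charges an oscillator, an idea suggested by Fermi acceleration in mechanics [17].

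**Notation.** Matrices are written in uppercase and vectors in lowercase. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $u_+=\max(u,0)$. A superscript such as $x^p$ selects a coordinate. A function is $\rho$-smooth if its gradient is $\rho$-Lipschitz.

## 2 Background

### 2.1 Low-Rank Regularizers

We consider the problem
$$\min_X F(X)\equiv f(X)+\lambda r(X),$$
where $f$ is $\rho$-smooth and $\lambda\ge0$. The regularizer satisfies the following assumption.

- **A1.** Either $r(X)=\sum_i\hat r(\sigma_i(X))$, where $\sigma_i(X)$ are the singular values and $\hat r$ is concave and non-decreasing with $\hat r(0)=0$, or $r$ is the truncated nuclear norm.

This includes the nuclear norm and all the regularizers in [1]. For $\tau>\rho$, the proximal step is
$$\mathrm{PS}(X)=\mathrm{prox}_{\frac\lambda\tau r}\big(X-\tfrac1\tau\nabla f(X)\big).$$
The proximal operator keeps the singular vectors and shrinks the singular values [18]. FaNCL-acc approximates it within a subspace found by the power method. That method starts from Gaussian vectors at first, and from the right singular vectors of the last two iterates afterwards.

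### 2.2 Safeguarded Acceleration

> **Algorithm 1.** Set $X_0=X_1=0$. For $t=1,2,\dots$:
>
> 1. $Y_t=X_t+\beta_t(X_t-X_{t-1})$ and $X^a_{t+1}=\mathrm{PS}(Y_t)$;
> 2. $C_t=Y_t$ if the test is passed, and $C_t=X_t$ otherwise;
> 3. $X_{t+1}=\mathrm{PS}(C_t)$.

We consider three tests.

- **T1.** $F(X^a_{t+1})\le F(X_t)-\frac\delta2\|X^a_{t+1}-Y_t\|^2$, where $0\le\delta\le\tau$.
- **T2.** $F(Y_t)\le\max\{F(X_i):\max(1,t-q)\le i\le t\}$, for a fixed integer $q\ge0$.
- **T3.** $\langle Y_t-X^a_{t+1},X^a_{t+1}-X_t\rangle\le0$.

FaNCL-acc uses T1, niAPG uses T2, and APGnc uses T2 with $q=0$. T3 is the gradient test of [9]. The momentum sequence is fixed in advance, and satisfies the following for some constant $\Gamma\ge1$.

- **A2.** $\beta_t\in[0,1]$, $\;1-\beta_t\le\Gamma/t$, and $|\beta_{t+1}-\beta_t|\le\Gamma/t^2$.

In FaNCL-acc, $\beta_t=(\alpha_{t-1}-1)/\alpha_t$, where $\alpha_0=\alpha_1=1$ and $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ for $t\ge2$. Then $\alpha_t\ge t/2$ and $\alpha_t-\alpha_{t-1}=\frac12+O(1/t)$. Hence $1-\beta_t=\frac{3}{2\alpha_t}+O(1/t^2)$, and A2 holds. It also holds for the sequences in [6], [7], and for $\beta_t\equiv1$.

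### 2.3 Convex Interpolation

The following Proposition describes when prescribed values and gradients come from a smooth convex function.

**Proposition 2.1** ([15]). *Given finitely many triples $(w_t,v_t,\phi_t)$, there is an $L$-smooth convex function $\phi$ with $\phi(w_t)=\phi_t$ and $\nabla\phi(w_t)=v_t$ if and only if, for all $t,t'$,*
$$\phi_{t'}-\phi_t-\langle v_t,w_{t'}-w_t\rangle\ge\tfrac1{2L}\|v_{t'}-v_t\|^2 .$$

## 3 Proposed Construction

In this section, the variable is a vector, $\lambda=0$, $\tau=1$ and $0<\rho<1$. Section 3.1 explains the idea, and Section 3.2 defines the trajectory. Section 3.3 shows that the steps to be rejected leave its convex hull. Section 3.4 builds the loss and states the lower bound.

### 3.1 Main Idea

This subsection is informal. Let the loss have slope about one along a progress coordinate, and suppose that we want a rejection every $n$ iterations. Just before a rejection, the objective falls by about $n$ per step. To offset this, the iterate must run into a wall with sideways kinetic energy of order $n$, which the rejection then discards.

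Drawing this energy from the slope each time uses about $1/n$ of the slope per rejection. The run then lasts $n^2$ iterations with an initial gap of $n^3$, which only gives the exponent $3/2$.

Instead, we store energy $n^2$ in an oscillator whose half-period is about $n$. Because $\beta_t$ is never reset, the oscillator has almost no friction. A rejection placed just before a turning point removes only order $n$ of its energy, so one charge pays for order $n$ rejections. We show that a whole charge also costs only about $1/n$ of the slope. The run then lasts $n^3$ iterations with a gap of $n^4$.

The difficulty is that charging needs a force that does net work along an orbit which nearly retraces itself. We make this force a gradient by adding a *clock*, a block of coordinates that moves quickly without returning to earlier positions.

### 3.2 The Planned Trajectory

We choose, in this order, a small constant $\eta$, large constants $\Phi$ and $\Lambda$, and a large perfect square $n$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\Gamma$. In the construction, $O,\Omega,o$ refer to $n\to\infty$ with the other parameters fixed. Let
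$$N=n^{3/2},\quad m=\lfloor n/\Phi\rfloor,\quad\theta=n^{-2/3},\quad\chi(\sigma)=\sigma e^{-\Lambda\sigma}.$$

The run has $\lfloor n/20\rfloor$ *stages*. Each begins with a *long phase* of $N$ iterations. Stage $k$ is *active* if $k>\sqrt n$, and then its long phase is followed by $m$ *short phases* of $n$ iterations each. Thus, $t>n^2$ in all active stages. The *age* $j$ of an iteration is its position in its phase, counted from zero.

Given vectors $g_t$, let $x_0=x_1=0$ and
$$y_t=x_t+\beta_t(x_t-x_{t-1}),\qquad c_t=\begin{cases}x_t&\text{at age }0,\\ y_t&\text{otherwise,}\end{cases}\qquad x_{t+1}=c_t-g_t .$$
Summing over the iterations $l\le t$ in the phase of $t$, we have
$$x_{t+1}-x_t=-\sum_lB_{lt}\,g_l,\qquad B_{lt}=\beta_{l+1}\cdots\beta_t,\quad B_{tt}=1.\tag{1}$$
We specify $g_t$ on three kinds of coordinates.

**Progress coordinate.** On a single coordinate $p$, set $g_t^p=n^{-4}c_t^p-1$.

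**Slow coordinates.** Stage $k$ has two slow coordinates, $\xi_k$ and $z_k$. Let $t_k$ be its first iteration, and $\sigma_t=(c^p_t-c^p_{t_k})/n^3$. The *stopping iteration* $\bar t$ of $\xi_k$ is the first one after the long phase. That of $z_k$ is the first one after the stage. For either coordinate $z$, set
$$g_t^z=\begin{cases}0&t<t_k,\\ \theta\chi(\sigma_t)&t_k\le t\le\bar t,\\ U'(c_t^z)&t>\bar t,\end{cases}$$
where $\bar z=x^z_{\bar t}$ and
$$U(z)=g^z_{\bar t}\,(z-\bar z)+\frac{(z-\bar z)^2}{2n^3}+\frac{(\bar z-z)_+^2}{2n}.\tag{2}$$

**Fast coordinates.** Each active stage $k$ has a real coordinate $o_k$, called its oscillator. All stages share the clock, which has $\sqrt n$ complex coordinates, each viewed as two real ones. The frequencies of the oscillators and of the clock are, respectively,
$$\omega=\frac{\pi-\sqrt{\Phi/n}}{n},\qquad\omega_\nu=\frac1n+\frac\nu N\quad(\nu=1,\dots,\sqrt n).$$
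A fast coordinate with frequency $\varpi$ follows the *free rule* $g_t=\sin^2(\varpi)\,c_t$, with the following exception.

Fix smooth functions $a,b:\mathbb R\to[0,1]$. The function $a$ vanishes outside $[\frac18,\frac78]$ and equals one on $[\frac14,\frac34]$. The function $b$ vanishes below $\frac13$ and equals one above $\frac23$. In the long phase of active stage $k$, choose $g_t$ at ages $0,\dots,N-2$ so that the iterate of age $j\le N-1$ has
$$o_k=\eta n^2\,b(j/N)\cos(\omega(N-j)),\qquad\text{clock}=\eta n^2\,a(j/N)\,\psi_j .\tag{3}$$
Here, $\psi_j=n^{-1/4}(e^{\mathrm i\omega_\nu j})_\nu$ is a unit vector. The clock is zero outside these phases.

The following Lemma describes an oscillator during the short phases.

**Lemma 3.1.** *In the $i$th short phase of a stage, an oscillator that starts at $1$ decreases monotonically to $-Q_i$, where*
$$\frac{\Phi}{3n}\le1-Q_i\le\frac\Phi n,\qquad|Q_{i+1}-Q_i|\lesssim n^{-2}.$$
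*After $j$ steps, it has moved by $\gtrsim j^2/n^2$. Its last step has length $\gtrsim\sqrt\Phi\,n^{-3/2}$.*

The next Lemma shows that all the planned gradients point in nearly the same direction.

**Lemma 3.2.** *For every iteration $t$, of age $j$:*

1. *$-g_t^p\in[0.9,1]$ and $x^p_{t+1}-x^p_t\asymp j+1$.*
2. *Each slow coordinate has $|g_t^z|\le5\theta$. It is non-increasing until it stops, and stays in $[\bar z-2n\theta,\bar z]$ afterwards.*
3. *The part of $g_t$ outside $p$ has norm at most $1/4$.*

*In particular, $\|g_t\|\le2$ and $\langle g_t,g_l\rangle\ge1/2$ for all $t,l$.*

### 3.3 Forcing the Rejections

Let $\mathcal K$ be the convex hull of all the planned points $x_t$ and $c_t$. The following Proposition shows that each discarded extrapolation lies well outside $\mathcal K$.

**Proposition 3.3.** *If iteration $t>1$ starts a phase and the previous phase has length $\ell$, then $\mathrm{dist}(y_t,\mathcal K)^2\gtrsim\eta^2\Phi\,\ell$.*

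### 3.4 The Complete Loss

The main step is to show that the planned gradients are those of a convex function.

**Proposition 3.4.** *There is an $O(1/n)$-smooth, $\frac1{2n^4}$-strongly convex function $h$ with $\nabla h(c_t)=g_t$ for all $t$.*

The loss is
$$f(x)=h(x)+\frac\rho8\,\mathrm{dist}(x,\mathcal K)^2.\tag{4}$$
Its second term vanishes along the plan, and is felt only by the steps to be rejected.

**Theorem 3.5.** *Let $\lambda=0$, $\tau=1$, $\rho\in(0,1)$, and assume A2. There is a $c_0>0$, depending only on $\rho,\Gamma,q$, with the following property. For every $T\ge1$, there is a $\rho$-smooth, $c_0T^{-4/3}$-strongly convex function $f$ in dimension $O(T^{1/3})$ on which Algorithm 1, with any of T1–T3, satisfies*
$$\min_{t\le T}\|x_{t+1}-c_t\|^2\ge\frac{c_0\Delta}{T^{4/3}},\qquad f(x_{T+1})-f(x_*)\ge c_0\max\Big(\Delta,\frac{\|x_1-x_*\|^2}{T^{4/3}}\Big).$$
*Here, $x_*$ is the minimizer and $\Delta=f(x_1)-f(x_*)$.*

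## 4 Application to Low-Rank Matrix Learning

The following Theorem transfers the bound to regularized matrix problems.

**Theorem 4.1.** *Assume A1 and A2, and let $\tau>\rho>0$ and $\lambda_0\ge\lambda\ge0$. There is a $c_1>0$, depending only on $\rho/\tau,\Gamma,q$, with the following property. For every $T\ge1$, there is a $\rho$-smooth, $c_1\tau T^{-4/3}$-strongly convex loss on $d\times d$ matrices, with $d=O(T^{1/3})$, on which Algorithm 1, with any of T1–T3, satisfies*
$$\min_{t\le T}\|X_{t+1}-C_t\|^2\ge\frac{c_1\Delta}{\tau T^{4/3}},\qquad F(X_{T+1})-F(X_*)\ge c_1\max\Big(\Delta,\frac{\tau\|X_1-X_*\|^2}{T^{4/3}}\Big).$$
*Here, $X_*$ is any minimizer of $F$ and $\Delta=F(X_1)-F(X_*)$. The iterates have rank at most one.*

*The bounds remain true if iteration $t$ uses any $\lambda_t\in[0,\lambda_0]$ in place of $\lambda$. With probability one, they also hold for FaNCL-acc with its power method, when $\delta\le\tau$.*

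The loss has condition number $\kappa=O(T^{4/3})$. Hence, $\Omega(\kappa^{3/4})$ iterations can be needed to bring the gap below $c_1\Delta$.

When $r$ is the nuclear norm, FISTA has gap $O(\tau\|X_1-X_*\|^2/t^2)$ after $t$ iterations [4]. On the same problem, it therefore reaches in $O(T^{2/3})$ iterations an accuracy that FaNCL-acc has not reached in $T$.

## 5 Conclusion

In this paper, we studied safeguards that discard a momentum step without resetting the momentum coefficient. A convex loss can store energy in a nearly frictionless oscillation, and spend it on many rejections. As a result, the $O(1/T)$ guarantee of FaNCL-acc with $\delta\le\tau$ cannot be improved beyond $T^{-4/3}$ for general smooth convex losses.

We have not proved a matching upper bound, so the exact exponent for the squared step lies between $1$ and $4/3$. It is also open whether the square loss of matrix completion allows a better rate.

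## References

[1] Q. Yao, J. T. Kwok, T. Wang, and T.-Y. Liu, "Large-scale low-rank matrix learning with nonconvex regularizers," arXiv:1708.00146, 2017.

[2] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[3] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[5] H. Li and Z. Lin, "Accelerated proximal gradient methods for nonconvex programming," *NIPS*, 2015.

[6] Q. Yao, J. T. Kwok, F. Gao, W. Chen, and T.-Y. Liu, "Efficient inexact proximal gradient algorithm for nonconvex problems," *IJCAI*, 2017.

[7] Q. Li, Y. Zhou, Y. Liang, and P. Varshney, "Convergence analysis of proximal gradient with momentum for nonconvex optimization," *ICML*, 2017.

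[8] J. Lee, C. Park, and E. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," *NeurIPS*, 2021.

[9] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

[10] P. Giselsson and S. Boyd, "Monotonicity and restart in fast gradient methods," *CDC*, 2014.

[11] W. Moursi, V. Pavlovic, and S. Vavasis, "Accelerated gradient descent: A guaranteed bound for a heuristic restart strategy," arXiv:2310.07674, 2023.

[12] O. Hinder and M. Lubin, "A generic adaptive restart scheme with applications to saddle point algorithms," arXiv:2006.08484, 2020.

[13] J. Ma and J. Zhang, "A lower bound for the heavy-ball method on smooth convex functions," arXiv:2609.08656, 2026.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] A. Taylor, J. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

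[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] K. Shah, D. Turaev, and V. Rom-Kedar, "Exponential energy growth in a Fermi accelerator," *Phys. Rev. E*, 2010.

[18] C. Lu, C. Zhu, C. Xu, S. Yan, and Z. Lin, "Generalized singular value thresholding," *AAAI*, 2015.

## Appendix A: Proofs

We use a standard energy inequality. Let $U$ be convex and $1$-smooth on $\mathbb R$. Let $c=x+\beta v$, $x^+=c-U'(c)$ and $v^+=x^+-x$. Since $U(x^+)\le U(x)+\beta vU'(c)-\frac12U'(c)^2$, we have
$$U(x^+)+\tfrac12(v^+)^2\le U(x)+\tfrac12\beta^2v^2.\tag{5}$$
At age zero, this applies with $\beta=0$.

### A.1 Lemma 3.1

Let $\mu=\sin^2\omega$. If all the momentum coefficients inside the phase were one, the position and last step after $j$ iterations would be
$$\cos^j\omega\,\cos j\omega\qquad\text{and}\qquad-\cos^{j-1}\omega\,\sin\omega\,\sin j\omega.\tag{6}$$

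By (5), one iteration is a non-expansive linear map in the norm $(\mu x^2+v^2)^{1/2}$. The initial state has norm $\sqrt\mu$. Changing the coefficient from $\beta$ to $\beta'$ changes the output by at most $|\beta-\beta'||v|\le|\beta-\beta'|\sqrt\mu$ in this norm. Thus, two momentum sequences with $\sum|\beta-\beta'|\le\epsilon$ give positions within $\epsilon$, and steps within $\sqrt\mu\,\epsilon$, of each other.

As $t>n^2$, A2 shows that the errors in (6) are $\lesssim j/n^2$ and $\lesssim j/n^3$, respectively. Hence $|1-Q_i-\Phi/(2n)|\lesssim1/n$, which gives the first claim for large $\Phi$. Between two consecutive short phases, $\epsilon\le n\cdot n\Gamma/n^4$, which gives the second.

Finally, $\sin j\omega\gtrsim j/n$ for $j\le n/2$, and $\sin j\omega\gtrsim\sqrt{\Phi/n}$ for $n/2\le j\le n$. The step in (6) therefore dominates its error, and the remaining claims follow. ∎

### A.2 Lemma 3.2

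*Part 1.* While $-g^p\in[0.9,1]$, (1) shows that a step of age $j$ advances $p$ by at most $j+1$. A stage then advances $p$ by at most $(1+o(1))n^3$. By induction, $0\le c_t^p\le n^4/10$, and the bound on $g^p$ persists.

Let $j\ge4\Gamma$, and let $l$ have age at least $j/2$. By A2,
$$B_{lt}\ge(1-2\Gamma/j)^{j/2}\gtrsim1.\tag{7}$$
This gives the lower bound on the step. For smaller $j$, use $B_{tt}=1$. It also follows that $1\lesssim\sigma_t\le2$ from the middle of the long phase to the end of the stage.

*Part 2.* Up to the stopping iteration, $0\le g^z_t\le\theta$, so the coordinate is non-increasing by (1). Afterwards, (5) gives $U(z)+\frac12v^2\le0$. Hence $z\in[\bar z-2n\theta,\bar z]$ and $|v|\le\sqrt n\,\theta$. Thus $|c_t^z-\bar z|\le3n\theta$, and $|U'(c^z_t)|\le5\theta$.

*Part 3.* The slow coordinates together contribute $O(\theta\sqrt n)=o(1)$. For either path $P_j$ prescribed in (3),
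$$g_t=-(P_{j+1}-2P_j+P_{j-1})-(1-\beta_t)(P_j-P_{j-1}),$$
which has norm $\lesssim\eta$. In particular, the free step at age $N-1$ leaves the new oscillator at $\eta n^2+O(1)$.

From then on, the oscillator is free. By (5), its absolute value never exceeds that at the start of an earlier free phase. By Lemma 3.1, each active stage multiplies this bound by $\prod_iQ_i\le e^{-1/4}$. Summing the geometric series, the fast coordinates together contribute $\lesssim\eta$. The claim follows for small $\eta$. ∎

We record one consequence. By (1), $c_{t+1}-c_t=(c_{t+1}-x_{t+1})-g_t$ is a non-negative combination of the vectors $-g_l$ with $l\le t$. Hence $c_t^p$ is increasing, $c_t^z\ge\bar z$ for $t\le\bar t$, and every slow coordinate satisfies
$$|c^z_{t+1}-c^z_t|\le6\theta\,(c^p_{t+1}-c^p_t).\tag{8}$$

### A.3 Proposition 3.3

We separate $y_t$ from $\mathcal K$ by a linear functional. Since $\|c_l-x_{l+1}\|\le2$, it suffices to bound the functional on the iterates, at a cost of $O(1)$.

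**After a long phase.** Use the functional $-\xi_k$. By (1) and (7), $x_t^{\xi_k}-y_t^{\xi_k}=\Omega(\theta N)=\Omega(n^{5/6})$. By Lemma 3.2, no iterate has $\xi_k$ below $x_t^{\xi_k}-2n^{1/3}$. The squared distance is thus $\Omega(n^{5/3})$, which exceeds $\eta^2\Phi N$ for large $n$.

**After a short phase.** Let $A_i$ and $Z_i$ be the values of $|o_k|$ and $z_k$ after $i$ short phases of stage $k$. Then $A_0=\eta n^2+O(1)$ and $A_i=Q_iA_{i-1}\ge A_0/3$. Define the slopes
$$S_i=\frac{A_{i-1}-A_i}{Z_{i-1}-Z_i}>0 .$$

We first show that $S_i$ increases with $i$. By (1),
$$Z_{i-1}-Z_i=\theta\sum_{l\le l'}B_{ll'}\chi(\sigma_l),$$
where $l,l'$ range over short phase $i$. This is $\Omega(\theta n^2)$, so $S_i=O(n^{-1/3})$.

Shifting $l$ and $l'$ by $n$ multiplies $B_{ll'}$ by $1+O(n^{-2})$, and increases $\sigma_l$ by $\gtrsim1/n$. For large $\Lambda$, we have $(\log\chi)'\le-\Lambda/2$ on the relevant range. The logarithm of the denominator of $S_i$ therefore falls by $\gtrsim\Lambda/n$ from $i$ to $i+1$. By Lemma 3.1, that of the numerator $A_{i-1}(1-Q_i)$ falls by $\lesssim\Phi/n$. Thus, $S_i$ increases when $\Lambda$ is large.

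Since $Z_i$ decreases, the polygon through the points $(Z_i,A_i)$ is concave. We claim that, for each $i$, all the iterates satisfy
$$|o_k|-S_iz_k\le A_i-S_iZ_i+O(1).\tag{9}$$
By concavity, this holds at every point of the polygon. There are three kinds of iterates.

- Before the short phases of stage $k$, we have $|o_k|\le A_0+O(1)$ and $z_k\ge Z_0$.
- After them, $|o_k|\le A_m$ and $z_k\ge Z_m-2n^{1/3}$, while $S_in^{1/3}=O(1)$.
- After $j$ steps of short phase $i'$, the coordinate $z_k$ has covered a fraction $\vartheta=O(j^2/n^2)$ of its drop in that phase. The polygon has height $A_{i'-1}(1-\vartheta(1-Q_{i'}))\ge A_{i'}$ there. Up to sign, the oscillator lies above $-A_{i'}$, and has fallen from $A_{i'-1}$ by $\gtrsim A_{i'-1}j^2/n^2$. As $1-Q_{i'}=O(1/n)$, the value $|o_k|$ is at most the height of the polygon.

This proves (9).

Now let $t$ follow short phase $i$, and use the functional $\mathrm{sign}(x_t^{o_k})\,o_k-S_iz_k$, whose norm is $1+o(1)$. At $x_t$, it equals $A_i-S_iZ_i$. Moving from $x_t$ to $y_t$ decreases $z_k$. By Lemma 3.1, it also increases $|o_k|$ by $\gtrsim A_{i-1}\sqrt\Phi\,n^{-3/2}\gtrsim\eta\sqrt{\Phi n}$. Together with (9), this gives the result. ∎

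### A.4 Proposition 3.4

Let $H$ be diagonal, with entry $n^{-4}$ on $p$, $n^{-3}$ on the slow coordinates, and $\sin^2\varpi$ on a fast coordinate of frequency $\varpi$. Let
$$h_0(x)=\tfrac12x^\top Hx-x^p+\frac1{2n}\sum_z(\bar z-x^z)_+^2,$$
where the sum is over the slow coordinates that stop during the run. Define the scaled points and residuals
$$w_t=H^{1/2}c_t,\qquad e_t=H^{-1/2}(g_t-\nabla h_0(c_t)),\qquad s_t=w_t^p=c_t^p/n^2 .$$
A dot denotes a forward difference, as in $\dot w_t=w_{t+1}-w_t$.

For $t<t'$, let $W=\|w_{t'}-w_t\|$, so that $W\ge s_{t'}-s_t$. We will prove
$$\|e_{t'}-e_t\|\le\frac W{10},\qquad\Big|\sum_{l=t}^{t'-1}\langle e_l-e_t,\dot w_l\rangle\Big|\le\frac{W^2}{10}.\tag{10}$$

**Step 1: (10) implies the Proposition.** Set
$$\phi_t=\tfrac14\|w_t\|^2+\sum_{l<t}\langle e_l,\dot w_l\rangle,\qquad v_t=\tfrac12w_t+e_t .$$
By (10), for either order of $t$ and $t'$, the left side in Proposition 2.1 is at least $(\frac14-\frac2{10})W^2=W^2/20$. Also, $\|v_{t'}-v_t\|\le0.6W$. Hence, a $4$-smooth convex interpolant $\phi$ exists. The function
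$$h(x)=h_0(x)-\tfrac14x^\top Hx+\phi(H^{1/2}x)$$
has all the required properties.

Since $e_t^p=0$, it remains to bound the slow and fast parts of (10).

**Step 2: slow coordinates.** Up to its stopping iteration, a slow coordinate has $e^z_t=n^{3/2}g_t^z-n^{-3/2}c_t^z$. Afterwards, $e^z_t$ is constant by (2). Thus, $\dot e_l$ has at most two nonzero slow coordinates. By (8) and $|\chi'|\le1$, every slow coordinate satisfies
$$|\dot e^z_l|+|\dot w^z_l|\lesssim\theta\sqrt n\,\dot s_l=n^{-1/6}\dot s_l .$$
Summation by parts rewrites the sum in (10) as $\sum_{l=t}^{t'-2}\langle\dot e_l,w_{t'}-w_{l+1}\rangle$. The slow parts of the two quantities in (10) are therefore $o(1)W$ and $o(1)W^2$, uniformly in $t,t'$.

**Step 3: local estimates for the fast coordinates.** From now on, $e_t$ denotes only the fast part of the residual. A *window* consists of the iterations of ages $N/9\le j\le N-2$ in an active long phase. The residual vanishes outside the windows, and on the first $n$ iterations of each window. Inside a window, it is supported on the clock and the current oscillator.

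Let $a_l=a(j/N)$ at age $j$ of an active long phase, and $a_l=0$ elsewhere. Let $\gamma_l=a_l+n^{-1/2}$. By Lemma 3.2,
$$\dot s_l\gtrsim n^{-1/2}\ \text{ in windows},\qquad n|\dot a_l|\lesssim\dot s_l\ \text{ everywhere}.\tag{11}$$

Consider a prescribed path $P_j=E_je^{\mathrm i\varpi j}$, and let $\mu=\sin^2\varpi\asymp n^{-2}$. Expanding $\sqrt\mu\,e_l=(1-\mu)c_l-P_{j+1}$ gives
$$\begin{aligned}-\sqrt\mu\,e_l={}&e^{\mathrm i\varpi j}\Big[\mathrm i\sin\varpi\,(E_{j+1}-E_{j-1})+\cos\varpi\,(E_{j+1}-2E_j+E_{j-1})-(1-\cos\varpi)^2E_j\Big]\\&+\big(1-(1-\mu)\beta_l\big)(P_j-P_{j-1}).\end{aligned}$$
The oscillator is the real part of such a path. The clock consists of $\sqrt n$ such paths, each multiplied by $n^{-1/4}$.

For the envelopes in (3), the four terms are $\lesssim\eta n^{-1/2}$, $\eta n^{-1}$, $\eta n^{-2}$ and $\eta n^{-1}$, respectively. The last bound uses $l>n^2$. By smoothness of the envelopes and A2, taking a forward difference gains a factor $\lesssim1/n$ in each bound. For the oscillator, the first two terms and their differences vanish unless $a_l=1$. Hence, in a window,
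$$\begin{array}{llll}\text{clock:}&\|e_l\|\lesssim\eta\sqrt n,&\|\dot e_l\|\lesssim\eta/\sqrt n,&\|\dot w_l\|\lesssim\eta\gamma_l,\\ \text{current oscillator:}&|e_l|\lesssim\eta\gamma_l\sqrt n,&|\dot e_l|\lesssim\eta\gamma_l/\sqrt n,&|\dot w_l|\lesssim\eta.\end{array}\tag{12}$$
The bounds on $\dot w_l$ follow from $c_{l+1}-c_l=\beta_{l+1}(P_{j+1}-P_j)-g_l$.

The switch to the free rule also respects (12). At age $N-2$, the oscillator is next to a turning point, so $|P_j-P_{j-1}|\lesssim\eta$ and $|e_l|\lesssim\eta/n$.

By (11) and (12), $\|\dot e_l\|\lesssim\eta\,\dot s_l$ for all $l$. Therefore,
$$\|e_{t'}-e_t\|\lesssim\eta W.\tag{13}$$

**Step 4: the clock does not return.** For $1\le L\le N$, we have
$$\|\psi_{j+L}-\psi_j\|\gtrsim\min(L/n,1).\tag{14}$$
For $L\le n$, this holds because every angle $L\omega_\nu$ lies in $[L/n,2]$. For $n\le L\le N$, the Hermitian product of the two unit vectors has modulus
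$$\frac{|\sin(L/2n)|}{\sqrt n\,\sin(L/2N)} .$$
This is at most $2\sin(1/2)+o(1)<0.99$ if $L\le4n$, and at most $0.53$ otherwise.

Let $t$ lie in a window, and let $t'=t+L$ lie in the same phase. Each clock coordinate satisfies $(1-\mu)w_l=\sqrt\mu\,x_{l+1}+\mu e_l$. By (13), the clock parts of $x_{t+1}$ and $x_{t'+1}$ therefore differ by $\lesssim nW$. Between them, the envelope $a$ changes by $\lesssim L/N$. Combining (3), (11) and (14), we obtain
$$\eta\,a_t\min(L,n)\lesssim W+\eta L/\sqrt n\lesssim W.\tag{15}$$

**Step 5: the sum in (10).** Denote the fast part of the sum by $\Sigma$. Let $L$ now be the number of iterations in $[t,t')$ that lie in windows. By (11), $L/\sqrt n\lesssim W$. Note that
$$|\Sigma|\le\sum_{l=t}^{t'-1}|\langle e_l,\dot w_l\rangle|+\|e_t\|W.\tag{16}$$
We show that $|\Sigma|\lesssim\eta W^2$ in three cases.

*Case 1: $L\ge n$.* Here $\sqrt n\lesssim W$. We also have $\eta na_t\lesssim W$. Indeed, suppose that $a_t>0$. If $t'$ is in the same phase, this is (15). Otherwise, $L\gtrsim N$, and so $W\gtrsim n$.

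By (11), it follows that $\eta n\gamma_l\lesssim W$ for all $l\in[t,t')$. By (11) and (12),
$$|\langle e_l,\dot w_l\rangle|\lesssim\eta^2n\gamma_l\,\dot s_l\lesssim\eta W\dot s_l .$$
Also, $\|e_t\|\lesssim\eta\sqrt n\lesssim\eta W$. The bound now follows from (16).

*Case 2: $L<n$, $t$ is in a window, and $t'$ is in the same phase.* Then $t'=t+L$, and $\gamma_l\asymp\gamma_t$ on $[t,t']$. By (12) and (15),
$$|\Sigma|\lesssim\frac{\eta L}{\sqrt n}\cdot\eta L\gamma_t\lesssim\eta W^2 .$$

*Case 3: all other pairs.* Here $L<n$. Recall that the residual vanishes on the first $n$ iterations of each window. Thus, $\Sigma=0$ unless $t$ is among the last $L$ iterations of a window, and only those iterations can then have a nonzero residual.

On them, the clock residual and $a_l$ are zero. Summing (12) backward from the zero residual at age $N-1$ gives $\|e_l\|\lesssim\eta L/n$. By (16),
$$|\Sigma|\lesssim\eta^2L^2/n+\eta LW/n\lesssim\eta W^2 .$$

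Taking $\eta$ small and then $n$ large proves (10). ∎

### A.5 Theorem 3.5

For large $n$, the function (4) is $\rho$-smooth and $\frac1{2n^4}$-strongly convex, and $\nabla f(c_t)=g_t$. We show by induction that Algorithm 1 follows the plan. Let $u=y_t-x_t$. If $t=1$ or $\beta_t=0$, the outcome of the test is irrelevant. We verify all other decisions with strict inequalities.

**Inside a phase.** By (1) and Lemma 3.2, $\langle g_t,u\rangle<0$. Convexity and smoothness give
$$f(y_t)\le f(x_t)+\langle g_t,u\rangle,\qquad f(x_{t+1})\le f(y_t)-(1-\rho/2)\|g_t\|^2.\tag{17}$$
Since $\delta\le1<2-\rho$, T1 and T2 are passed. T3 is passed because $\langle g_t,u-g_t\rangle<0$.

**At the start of a phase.** Let $\ell\in\{n,N\}$ be the length of the previous phase. Let $v$ be $y_t$ minus its projection onto $\mathcal K$, and $D=\|v\|$. By Proposition 3.3, we can choose $\Phi$ so that
$$\rho D^2\ge200(q+1)\ell .$$
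As $x_t\in\mathcal K$, we have $D\le\|u\|\le2\ell$ and $\langle v,u\rangle\ge D^2$. Moreover, $\nabla h(x_t)=g_t$, so
$$\|\nabla h(y_t)\|\le2+O(\ell/n)=o(\sqrt\ell).$$
The trial point is $x^a=y_t-\nabla h(y_t)-\frac\rho4v$. It satisfies $\mathrm{dist}(x^a,\mathcal K)\ge D/2$ and $\|x^a-x_t\|\le3\ell$. Each test now fails.

- **T1.** By convexity of $h$, we have $f(x^a)-f(x_t)\ge\rho D^2/32-6\ell>0$.
- **T2.** Similarly, $f(y_t)-f(x_t)\ge\rho D^2/8-4\ell>8q\ell$. For $t-q\le i\le t$, we have $\|\nabla f(x_i)\|\le2\|g_{i-1}\|\le4$ and $\|x_i-x_t\|\le2q\ell$. Hence $f(x_i)-f(x_t)\le8q\ell$.
- **T3.** Since $\langle\nabla h(y_t),u\rangle\ge\langle g_t,u\rangle\ge-4\ell$,
$$\langle\nabla f(y_t),u-\nabla f(y_t)\rangle\ge\tfrac\rho4D^2-\tfrac{\rho^2}8D^2-4\ell-o(\ell)>0 .$$

**The rates.** Since $\|\nabla f(0)\|=\|g_1\|=1$, strong convexity gives $\Delta\le n^4$ and $\|x_*\|\le2n^4$.

The first $\lfloor n/40\rfloor$ stages contain at least $n^3/(100\Phi)$ iterations. Take the smallest admissible perfect square $n$ for which this number is at least $T$. Then $n=O(T^{1/3})$, and the dimension is $O(n)$.

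For every $t\le T$, we have $\|x_{t+1}-c_t\|=\|g_t\|\ge0.9$. This proves the first bound.

The objective never increases along the run. By (1), (7) and (17), every iteration in the second half of a long phase decreases it by $\gtrsim N$. There are $\gtrsim n$ long phases after iteration $T$, so
$$f(x_{T+1})-f(x_*)\gtrsim nN^2=n^4 .$$
This proves the second bound. ∎

### A.6 Theorem 4.1

Let $\tilde f$ be the function in Theorem 3.5 with smoothness $\rho/\tau$, and let $d$ be its dimension. Write $X=[x,X']$, where $x$ is the first column. For a large $M$, set
$$f(X)=\tau M^2\tilde f(x/M)+\frac\rho2\|X'\|^2 .$$
This loss is $\rho$-smooth and $\frac{\tau}{2n^4}$-strongly convex. Extrapolation, gradient steps and the proximal operator all preserve the form $[x,0]$.

By A1, a rank-one matrix $Z$ with $\|Z\|=O(M)$ has $0\le r(Z)=O(M)$. Comparing the proximal objective at its minimizer and at $Z$ gives
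$$\|\mathrm{prox}_{\frac{\lambda_t}\tau r}(Z)-Z\|^2\le2\lambda_0r(Z)/\tau=O(M).$$
Thus, as $M\to\infty$, the proximal step divided by $M$ tends to the gradient step on $\tilde f$. The objective divided by $\tau M^2$ tends to $\tilde f$, and the margin in T1 becomes $\delta/\tau\le1$.

The relevant decisions in Appendix A.5 are strict, and there are finitely many. By induction, they are unchanged for large $M$, and $X_t/M\to[x_t,0]$ and $C_t/M\to[c_t,0]$. For large $M$ and all $t\le T$, we thus have
$$\|X_{t+1}-C_t\|^2\ge M^2/2,\qquad\Delta\le\tau M^2n^4,\qquad F(X_{T+1})-F(X_*)\gtrsim\tau M^2n^4 .$$
Since $r\ge0$, we also have $f(X_*)\le f(0)$. Strong convexity then gives $\|X_*\|\le4Mn^4$. The stated bounds follow from $n^4=O(T^{4/3})$.

It remains to consider the power method in FaNCL-acc. Each matrix passed to it has the form $Z=[z,0]$, with $\|z\|$ of order $M$. The computed subspace contains $z$ whenever the warm-start matrix has a nonzero first row.

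This holds almost surely for the Gaussian start. It holds afterwards because the first unit vector is the leading right singular vector of $X_t\ne0$. Projecting onto the computed subspace therefore leaves $Z$ unchanged, and the proximal step is exact. An exact step passes the inner descent check of [1] at once, so FaNCL-acc coincides with Algorithm 1 under T1. ∎
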